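\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\pe}{\mathrel{+}=}
\newcommand{\me}{\mathrel{-}=}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rmk}[theo]{Remark}

\begin{document}

\title{\Large\bf Non-uniqueness and Universality of the Transformer PDE with Gaussian Data via a Cascade of Tail Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Transformer PDE models deep softmax attention on long contexts. From Gaussian data it has a Gaussian solution, along which attention acts as an affine map. We settle whether this solution is the only one, and show what else can be reached. \textit{For pure attention}, we construct $C^\infty$ single-head weights in every dimension $d\ge3$ for which the standard Gaussian also generates a smooth sub-Gaussian solution that is non-Gaussian at every positive time. Systems of $n$ independent Gaussian tokens approach such solutions, and not the Gaussian one. \textit{With an affine feed-forward term}, Gaussian solutions still exist, yet the model is universal: smooth weights that do not depend on $n$ approximate any prescribed measurable map on Gaussian tokens, with probability tending to one. Any target law can therefore be approximately generated. The proofs use point-wise estimates for the score of a heat equation to carry a nonlinearity from the edge of the sample into its bulk.
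\end{abstract}

\section{Introduction}
A transformer \cite{V17} updates a collection of vectors, called tokens, by repeated self-attention. When depth is treated as time, the tokens form an interacting particle system, and their distribution obeys a nonlocal continuity equation known as the Transformer PDE \cite{S22,G23,CACP}. For compactly supported data, this equation is well-posed and describes the limit of infinitely many tokens. This was proved in \cite{G23} for constant weights and in \cite{CACP} for weights that are continuous in time.

Gaussian tokens fall outside that theory, but they are the main solvable case. Softmax attention against a Gaussian measure is an affine function of the query. Castin, Ablin, Carrillo and Peyr\'e \cite{CACP} deduce that \emph{Gaussian data stay Gaussian}, and reduce the PDE to equations for the mean and covariance. Alcalde, Ji and Zuazua \cite{AJZ} add an affine feed-forward term and study which Gaussians are reachable. Boursier and Boyer \cite{BB} use the same identity to replace a softmax layer by linear attention on long Gaussian prompts. These works suggest that, on a long Gaussian context, a transformer without nonlinear feed-forward layers can only compute affine maps.

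The affine identity, however, exhibits one solution without excluding others. Two questions are left open. \emph{Is the Gaussian solution the only solution with Gaussian initial data? If it is not, which distributions can fixed weights produce from a long Gaussian context?}

\textbf{The goal of this paper} is to answer both. Uniqueness fails, even among smooth solutions with Gaussian tails. With six auxiliary coordinates, every distribution can be produced to any accuracy.

\paragraph{Related work} Our starting point is the analysis of diffusion models by Mooney, Wang, Xin and Yu \cite{MWXY}. They factor out the Gaussian part of a density and estimate the remaining score point-wise through the heat kernel. Their Example 3.4 places blocks farther and farther out in the tail, each strong enough to compete with the kernel, and so destroys the global Lipschitz bound of the score. For diffusion models this is harmless: the score is a given field, and local Lipschitz continuity with linear growth still gives well-posedness. Attention is a score of the same kind, but it acts back on the measure that defines it. We use this feedback to make each block create the next one.

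Convergence rates for attention on sub-Gaussian tokens at fixed depth are given in \cite{BB,BLPV}, and stability on sub-Gaussian inputs is studied in \cite{CNF}. Existing universality theorems use nonlinear feed-forward layers \cite{FHP,GRR}, or concern attention on a compact domain at a fixed sequence length \cite{Hu}. Here the feed-forward term is affine, the input is Gaussian, and one choice of weights serves all large lengths.

Several ingredients are classical. Non-uniqueness entering from spatial infinity goes back to Tychonoff \cite{Ty}, and stages accumulating at time zero appear in Depauw's example \cite{De}. The saturation of an empirical softmax is the freezing transition of the random energy model \cite{Der}. Our final approximation step combines difference quotients of an activation \cite{LLPS} with the register technique of Ben-Or and Cleve \cite{BC}.

\textbf{Our main contributions are:}
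\begin{itemize}
\item Point-wise estimates showing that a block in the tail can be regenerated through arbitrarily many scales, with bounded weights and in bounded time.
\item Non-uniqueness of classical solutions of the Transformer PDE from the standard Gaussian. Independent sampling selects the non-Gaussian solutions from the first instant (Theorem \ref{thm:nonunique}).
\item Universal approximation on Gaussian tokens without nonlinear feed-forward layers, by weights independent of the context length (Theorem \ref{thm:universal}). The reachable output laws are dense (Corollary \ref{cor:laws}).
\end{itemize}

Section \ref{sec:prelim} describes the model and its link with the heat equation. Section \ref{sec:est} defines the weights and states the estimates, from which Section \ref{sec:main} derives the main theorems. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}
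\subsection{Background and the Model}
Let $A,V,B:[0,T]\to\R^{d\times d}$ and $b:[0,T]\to\R^d$ be smooth. The velocity field of a probability measure $\mu$ is
\[
\Gamma_t[\mu](x)=V(t)\,\frac{\int y\,e^{A(t)x\cdot y}\,d\mu(y)}{\int e^{A(t)x\cdot y}\,d\mu(y)}+B(t)x+b(t).
\]
We speak of \emph{pure attention} when $B=0$ and $b=0$. The \emph{token system} is
\begin{equation}\label{eq:ode}
\dot x_i=\Gamma_t[\mu^n_t](x_i),\qquad \mu^n_t=\frac1n\sum_{i=1}^n\delta_{x_i(t)}.
\end{equation}
Its right side is smooth and grows at most linearly in $\max_i|x_i|$, so it has a unique solution on $[0,T]$. The initial tokens will be independent with the standard Gaussian law $\gamma_d$. The corresponding \emph{Transformer PDE} is
\begin{equation}\label{eq:pde}
\partial_t\mu_t+\nabla\cdot(\mu_t\Gamma_t[\mu_t])=0,\qquad\mu_0=\gamma_d.
\end{equation}
A \emph{classical solution} is a solution with a density in $C^\infty([0,T]\times\R^d)$ such that $\sup_t\int e^{\lambda|x|^2}d\mu_t<\infty$ for some $\lambda>0$. For $\mu=\mathcal N(\bar x,\Sigma)$, one has $\Gamma_t[\mu](x)=V(\bar x+\Sigma Ax)+Bx+b$. This is the source of Gaussian solutions.

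Our weights are built from one operation. Take $\kappa,v,w\in\R^d$ with $v\cdot\kappa=v\cdot w=0$. On a time interval, use pure attention with
\[
A=\kappa w^\top,\qquad V=\chi(t)\,v\kappa^\top,\qquad \textstyle\int\chi=1.
\]
The \emph{key} $\kappa\cdot x$ and the \emph{query} $w\cdot x$ of each token are conserved. The interval therefore performs exactly the \emph{shear}
\begin{equation}\label{eq:shear}
x\mapsto x+v\,m(w\cdot x),\qquad m=\Lambda',\qquad \Lambda(\theta)=\log\int e^{\theta\,\kappa\cdot y}\,d\mu(y).
\end{equation}
We call $m$ the \emph{response} of the key. It is nondecreasing, and its derivatives are the higher cumulants of the key under the tilted measure proportional to $e^{\theta\kappa\cdot y}d\mu(y)$. A Gaussian key has an affine response.

\subsection{The Basic Idea: Attention as the Score of a Heat Equation}
Suppose the key is $\alpha z+\beta y+g(z)$, where $z,y$ are independent standard Gaussians, $\alpha^2+\beta^2=1$, and $g$ has linear growth. For $\theta>0$, put $\vartheta=\alpha\theta$ and $\varphi=\theta g$, and let $\mathcal N_\vartheta=\mathcal N(\vartheta,1)$. Completing the square gives
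\begin{equation}\label{eq:heat}
m(\theta)-\theta=\frac{\int\big(\alpha(z-\vartheta)+\varphi(z)/\theta\big)\,e^{\varphi(z)}\,d\mathcal N_\vartheta(z)}{\int e^{\varphi(z)}\,d\mathcal N_\vartheta(z)}.
\end{equation}
The main term is $\alpha\,\partial_\vartheta\log(\gamma_1*e^\varphi)$. Up to the factor $\alpha$, it is the score at time one of the heat equation with datum $e^\varphi$, which is the object estimated in \cite{MWXY}.

The following picture motivates the construction. A narrow block of height $H$ in $\varphi$, placed at $z=p$, beats the heat kernel up to a distance of about $\sqrt{2H}$. On its left flank, $m(\theta)-\theta$ is then of order $\sqrt H$. A shear with query $az$ and gain $\zeta$ turns this into a block of height about $\zeta\sqrt H$ at $p/a$, which is narrow again if $a$ is large. The map $H\mapsto\zeta\sqrt H$ has an attracting positive fixed point, so the block does not fade. Since $\varphi=\theta g$, a block at $p$ needs a displacement of the keys of only $H/p$. These displacements are summable over the scales $p\asymp a^j$.

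\paragraph{General notations} Let $Q$ be the standard normal tail function, and define $R=R_n$ by $Q(R)=1/n$, so that $R\sim\sqrt{2\log n}$. We put $K=10^4$. We choose a large absolute constant $q$, then an integer $j_0$ large in terms of $q$, and finally take $n$ large in terms of both. The constants $C,C_0,C_1,\dots$ are absolute, while $C_q$ may depend on $q$. The Wasserstein distances are $W_1$ and $W_2$.

\section{Point-wise Bounds of the Attention Response}\label{sec:est}
\subsection{The Weights and a Global Growth Estimate}\label{sec:weights}
Let $d=3$ and $x=(z,y_0,y_1)$. Indices of $y$ are read modulo two, and $\mathbf e_z,\mathbf e_j$ are the unit vectors of $z,y_j$. Set $a=q^3$ and, for $j\ge j_0$,
\[
\beta_j=q^{-2j},\quad\alpha_j=\sqrt{1-\beta_j^2},\quad\tau_j=q^{1-j},\quad\sigma_j=Ka^{-j},\quad\kappa_j=\alpha_j\mathbf e_z+\beta_j\mathbf e_{j+1}.
\]
\emph{Stage $j$} occupies $[t_{j+1},t_j]$, where $t_j=Tj_0/j$. Thus stages with larger indices come first. Stage $j$ consists of four shears \eqref{eq:shear}, indexed by $l=0,1,2,3$, with
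\[
\kappa=\kappa_j,\quad w=a(1-l\sigma_j)\mathbf e_z,\quad v=\tau_jc_l\mathbf e_j,\qquad(c_0,c_1,c_2,c_3)=(1,-3,3,-1).
\]
Each shear receives a quarter of the stage, and its $\chi$ is a rescaled copy of one fixed smooth bump, supported in the middle third of that quarter. On the outer thirds, a rescaled fixed cutoff joins $A$ to $A_*=a\,\mathbf e_z\mathbf e_z^\top$. The lengths of the stages decay polynomially in $j$, while $\tau_j$ and $\|A-A_*\|$ decay exponentially. Hence $A,V\in C^\infty([0,T])$, with $A(0)=A_*$ and $V(0)=0$.

Run \eqref{eq:ode} with these weights, and let $m_j=\Lambda_j'$ be the response in stage $j$. The coordinate $z$ never moves. Stage $j$ adds $\tau_jF_j(az)$ to $y_j$, where
\begin{equation}\label{eq:F}
F_j(\theta)=\sum_{l=0}^3c_l\,m_j(\theta-l\sigma_j\theta).
\end{equation}
This is a third difference with step $\sigma_j\theta$, so it annihilates affine functions. During stage $j$, the token that started at $x$ has key $\kappa_j\cdot x+g_j(z)$, where
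\begin{equation}\label{eq:g}
g_j(z)=a^{-j}\sum_{k\ge0}q^{-2k}F_{j+1+2k}(az).
\end{equation}

\begin{lem}\label{lem:growth}
Suppose $\int e^{|x|^2/4}d\mu^n_0\le4$. For all $j\ge j_0$ and $\theta,z\in\R$,
\[
|m_j(\theta)|\le C_0(1+|\theta|),\qquad|g_j(z)|\le16C_0a^{1-j}(1+|z|)\le1+|z|.
\]
Each derivative of $m_j$ is bounded on compact sets, uniformly in $j$, $n$ and the configuration.
\end{lem}
See Section \ref{pf:growth} for the proof.

\subsection{Estimate at the Edge of the Sample}
Choose the integer $J=J(n)$ such that $\zeta=Ra^{-J}\in[q,q^4)$. For $j_0\le j\le J$, put
\[
p_j=\zeta a^j,\qquad s=K\zeta,\qquad I_j=\{\theta:|\theta-p_j|\le p_j/4-p_j^{3/4}\}.
\]
Then $p_J=R$ is the edge of the sample. We say that \emph{there is a block at level $j$} if the following three conditions hold.
\begin{itemize}
\item[(H1)] $|F_i(\theta)|\le2s$ for all $i\ge j$ and $\theta\in I_j$.
\item[(H2)] $|F_i(\theta)|\le(p_j-\theta)^{-3/2}$ for all $i\ge j$ and $\theta\in I_j$ with $\theta\le p_j-s/2$.
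\item[(H3)] $F_j\ge\zeta$ on some interval of length one in $[p_j-3s,p_j+3s]$.
\end{itemize}
They say that the height is bounded, the left side is almost undisturbed, and a peak is present.

Put $\delta=R^{-0.9}$. Let $E_n$ be the event that
\begin{equation}\label{eq:E1}
\max_i|x_i(0)|\le2R,\qquad\int e^{|x|^2/4}d\mu^n_0\le4,\qquad W_1(\mu_0^n,\gamma_3)\le n^{-1/4},
\end{equation}
and that, for each of the linear forms $\xi=z$ and $\xi=\kappa_i\cdot x$ with $J\le i\le20J$, the empirical tail $N(v)=\mu^n_0(\xi>v)$ satisfies
\begin{equation}\label{eq:E2}
\sup_{v\le R-\delta}\Big|\frac{N(v)}{Q(v)}-1\Big|\le R^{-4},\qquad\sup_v\frac{N(v)}{Q(v)}\le\sqrt R,\qquad N(R+\delta)=0.
\end{equation}

\begin{prop}\label{prop:edge}
We have $\mathbb P(E_n)\to1$. For large $n$, on $E_n$ there is a block at level $J$.
\end{prop}
See Section \ref{pf:edge} for the proof. The response is close to $\min(\theta,R)$, and the corner of this function supplies the first block.

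\subsection{Propagation into the Bulk}
\begin{theo}\label{thm:step}
Let $n$ be large and let $E_n$ hold. If $j_0\le j<J$ and there is a block at level $j+1$, then there is a block at level $j$, and
\begin{equation}\label{eq:curv}
\max_{0\le\theta\le q^4a^j}m_j''(\theta)\ge K^{-2}q^{-4}.
\end{equation}
\end{theo}
See Section \ref{pf:step} for the proof. Downward induction gives a bound that does not deteriorate with $n$.

\begin{cor}\label{cor:curv}
For large $n$, on $E_n$ inequality \eqref{eq:curv} holds for every $j_0\le j<J(n)$.
\end{cor}

\section{Non-uniqueness and Universality under the Point-wise Bounds}\label{sec:main}

\paragraph{Case I: pure attention}
\begin{theo}\label{thm:nonunique}
Let $d\ge3$ and $T>0$. There are $A,V\in C^\infty([0,T];\R^{d\times d})$ such that, with $B=0$ and $b=0$:

(1) Equation \eqref{eq:pde} has a classical solution that is Gaussian at all times.

(2) The set $\mathcal S$ of classical solutions of \eqref{eq:pde} that are non-Gaussian at every $t\in(0,T]$ is nonempty.

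(3) For independent standard Gaussian tokens,
\[
\inf_{\mu\in\mathcal S}\ \sup_{t\le T}W_2(\mu_t^n,\mu_t)\to0\quad\text{in probability}.
\]
Moreover, for each $t\in(0,T]$ there is $c(t)>0$ such that, with probability tending to one, $\mu^n_t$ is at $W_2$ distance at least $c(t)$ from every Gaussian measure.
\end{theo}
See Section \ref{pf:nonunique} for the proof.

\begin{rmk}
Each of the solutions we construct has a locally Lipschitz velocity field of linear growth. Its trajectories are therefore unique once the field is given, as in \cite[Theorem 4.1]{MWXY}. Uniqueness is lost through the dependence of the field on the measure.
\end{rmk}

\paragraph{Case II: attention with an affine feed-forward term}
The cascade leaves behind a key whose response is not affine. This response depends on $n$ and on the sample, but it can still serve as an activation function.

\begin{theo}\label{thm:universal}
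Let $d=d_1+d_2+5$, and write a token as
\[
(x',w,o,r,u)\in\R^3\times\R^{d_1}\times\R^{d_2}\times\R\times\R.
\]
For every Borel map $\Phi:\R^{d_1}\to\R^{d_2}$ and all $\varepsilon,T>0$, there are $C^\infty$ weights $A,V,B,b$ on $[0,T]$, independent of $n$, such that for independent standard Gaussian tokens
\[
\lim_{n\to\infty}\mathbb P\Big(\#\{i:|o_i(T)-\Phi(w_i(0))|>\varepsilon\}\le\varepsilon n\Big)=1.
\]
\end{theo}

\begin{cor}\label{cor:laws}
Let $\nu$ be any probability measure on $\R^{d_2}$, let $d=d_2+6$, and let $\varepsilon,T>0$. There are $C^\infty$ weights with the following properties. With probability tending to one, the $o$-marginal of $\mu_T^n$ is within $\varepsilon$ of $\nu$ in the L\'evy--Prokhorov metric. Equation \eqref{eq:pde} has a classical solution whose $o$-marginal at time $T$ is within $\varepsilon$ of $\nu$. It also has a Gaussian solution on all of $[0,T]$.
\end{cor}
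Both statements are proved in Section \ref{pf:universal}.

\begin{rmk}
The feed-forward term is used only to bring $(o,u)$ close to $(0,1)$. If the tokens are padded with these values from the start, pure attention suffices. For centered Gaussian input some bias is necessary. When $b=0$, the law of $\mu^n_T$ is invariant under $x\mapsto-x$, so only symmetric laws could be approximated arbitrarily well.
\end{rmk}

\begin{rmk}
A shear is exactly one residual attention layer. The stages $i>J$ enter the proof only through upper bounds on $|F_i|$, which remain true if those stages are deleted. Theorem \ref{thm:universal} therefore also holds for a discrete network with $O(\log\log n)$ layers, whose weights are bounded and whose value matrices are summable, uniformly in $n$.
\end{rmk}

\section{Conclusion}
Gaussian initial data do not determine the solution of the Transformer PDE, even for smooth weights. The statement that Gaussians stay Gaussian describes one solution, and finite contexts can select others. Those others are expressive enough to approximate every measurable token-wise map. The affine description of attention on Gaussian contexts therefore gives no general bound on the expressive power of the continuous-depth model.

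\paragraph{Limitation} Our weights depend on depth and are not analytic at $t=0$. We do not decide uniqueness from Gaussian data for constant weights. The constants are very large, so the results make no claim about practical context lengths or trained weights. The model has no layer normalization, which would bound the queries and remove the mechanism.

\appendix
\section{Standard facts}\label{app:facts}
\begin{itemize}
\item[(F1)] The Gaussian hazard rate satisfies $v\le-Q'(v)/Q(v)\le\max(v,0)+1$. Also, $Q(v)\le e^{-v^2/2}$ for $v\ge0$.
\item[(F2)] If $N$ is the empirical tail of $n$ independent standard Gaussians, then $v\mapsto N(v)/Q(v)$ is a nonnegative martingale with mean one and variance at most $1/(nQ(v))$. Doob's inequalities give
\[
\mathbb P\Big(\sup_v\frac NQ>\lambda\Big)\le\frac1\lambda,\qquad
\mathbb P\Big(\sup_{v\le v_0}\Big|\frac NQ-1\Big|>\lambda\Big)\le\frac1{\lambda^2nQ(v_0)}.
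\]
\item[(F3)] The empirical measure of $n$ independent samples of $\gamma_3$ satisfies $\mathbb E\,W_1(\mu^n_0,\gamma_3)\le Cn^{-1/3}$ \cite[Theorem 1]{FG}.
\item[(F4)] If $\Lambda$ is convex and differentiable and $h>0$, then
\[
\Lambda(\theta)-\Lambda(\theta-h)\le h\Lambda'(\theta)\le\Lambda(\theta+h)-\Lambda(\theta).
\]
\end{itemize}

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:growth}}\label{pf:growth}
Suppose first that $|g_j(z)|\le1+|z|$. The key is then bounded by $1+2|x|$ in absolute value. Jensen's inequality and $2|\theta||x|\le4\theta^2+|x|^2/4$ give
\[
-6|\theta|\le\Lambda_j(\theta)\le|\theta|+4\theta^2+\log4.
\]
By (F4) with $h=1+|\theta|$, we get $|m_j(\theta)|\le C_0(1+|\theta|)$. The same inequalities bound every moment of the tilted key, locally uniformly in $\theta$. They therefore bound every derivative of $m_j$.

It remains to bound $g_j$. A given finite configuration stays bounded on $[0,T]$, so $\sup_{j,\theta}|m_j(\theta)|<\infty$. By \eqref{eq:g}, $|g_j|\le1$ for all sufficiently large $j$. If the bound on $m_i$ holds for all $i>j$, then \eqref{eq:F} and \eqref{eq:g} give
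\[
|g_j(z)|\le16C_0a^{-j}(1+a|z|)\le1+|z|,
\]
because $j\ge j_0$. Downward induction completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:edge}}\label{pf:edge}
The three conditions in \eqref{eq:E1} hold with probability tending to one. This follows, respectively, from a union bound, the law of large numbers (the mean is $2^{3/2}$), and (F3). By (F1), $nQ(R-\delta)\ge e^{R\delta/2}$ and $nQ(R+\delta)\le e^{-R\delta}$, where $R\delta=R^{0.1}$. By (F2), each linear form violates \eqref{eq:E2} with probability $O(R^{-1/2})$. There are $O(\log R)$ forms, so $\mathbb P(E_n)\to1$.

Now assume $E_n$, and let $i\ge J$. Write the stage $i$ key of a token as $\xi+h$, where $\xi=\kappa_i\cdot x$ if $i\le20J$, and $\xi=z$ otherwise. For $i>20J$ we have $|\kappa_i\cdot x-z|\le4R\beta_i\le R^{-10}$. Define
\[
\Delta=\sup\{|F_i(\theta)|:i\ge J,\ aR/4\le\theta\le2aR\},\qquad\eta=2q^4\Delta/R+R^{-10}.
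\]
Since $a^{-J}\le q^4/R$, Lemma \ref{lem:growth} gives $\Delta\le C_qR$ and $\eta\le C_q$, as well as $|h|\le C_q$ for every token. Also, $|\xi-z|\le4R\beta_J\le C_qR^{1/3}$. A token with $\xi>R/3$ thus has $z\in[R/4,2R]$, and \eqref{eq:g} gives
\begin{equation}\label{eq:h}
|h|\le\eta\qquad\text{whenever }\xi>R/3.
\end{equation}
For $\theta>0$ we will use
\begin{equation}\label{eq:parts}
\int_{\{\xi\le v_0\}}e^{\theta\xi}\,d\mu^n_0\le\int_{-\infty}^{v_0}\theta e^{\theta v}N(v)\,dv,
\end{equation}
which is an equality for $v_0=\infty$.

\textbf{Step 1: Queries far beyond the edge.} We show that $\eta\le C_qR^{-4.6}$. Let $aR/5\le\theta\le2aR$, so that $\theta\ge4R$. By \eqref{eq:E2}, some token has $\xi>R-\delta$. Hence
\[
e^{\Lambda_i(\theta)}\ge n^{-1}e^{\theta(R-\delta-\eta)}.
\]
The tokens with $\xi\le R/3$ therefore have tilted probability at most $ne^{-\theta(2R/3-C_q)}\le e^{-R^2}$.

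By (F1) and \eqref{eq:E2}, $N(v)\le n^{-1}\sqrt R\,e^{2R(R-v)}$ for $v\le R$. By \eqref{eq:h} and \eqref{eq:parts}, for $t\ge0$ the tokens with $R/3<\xi\le R-t$ have tilted probability at most
\[
\sqrt R\,\frac{\theta}{\theta-2R}\,e^{\theta(2\eta+\delta)-(\theta-2R)t}\le2\sqrt R\,e^{\theta(2\eta+\delta-t/2)}.
\]
Take $t=4(\eta+\delta)$, and recall that no token has $\xi>R+\delta$. The key then lies within $5(\eta+\delta)$ of $R$, except with tilted probability at most $2e^{-R^{0.1}}$. All keys are bounded by $5R$, and $m_i'''$ is the fourth cumulant. It follows that
\begin{equation}\label{eq:frozen}
|m_i(\theta)-R|\le C(\eta+\delta),\qquad|m_i'''(\theta)|\le C(\eta+\delta)^4.
\end{equation}

The first bound gives $\Delta\le C(\eta+\delta)\le C_q\Delta/R+C\delta$. For large $n$, this yields $\Delta\le C\delta$ and $\eta\le\delta$. The step $\sigma_i\theta$ in \eqref{eq:F} is at most $C_q$, so the second bound now gives $\Delta\le C_q\delta^4$. Hence $\eta\le C_qR^{-4.6}$.

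\textbf{Step 2: Queries below the edge.} Let $0.6R\le\theta\le R-2$ and $D=R-\theta$. The function $\rho(v)=\theta e^{\theta v-\theta^2/2}Q(v)$ is a probability density, and
\[
\int e^{\theta\xi-\theta^2/2}\,d\mu^n_0=\int\rho(v)\,\frac{N(v)}{Q(v)}\,dv.
\]
By (F1), $\rho(v)\le e^{-(v-\theta)^2/2}$ for $v\ge R-1$. Split the integral at $R-\delta$ and $R+\delta$, and use \eqref{eq:E2} together with $2\delta\sqrt R\le1$. The integral differs from one by at most $R^{-4}+Ce^{-D^2/4}$.

Next restore the perturbation $h$. By \eqref{eq:parts}, \eqref{eq:E2} and (F1), the tokens with $\xi\le R/3$ contribute at most $e^{-R^2/50}$, with or without the factor $e^{\theta h}\le e^{C_qR}$. For the other tokens, $|\theta h|\le C_qR^{-3.6}$ by Step 1. So for $D$ larger than an absolute constant,
\[
|\Lambda_i(\theta)-\theta^2/2|\le\epsilon(D):=R^{-3.5}+Ce^{-D^2/4}.
\]
Apply (F4) with step $\sqrt{\epsilon(D-1)}\le1$. We obtain
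\begin{equation}\label{eq:below}
|m_i(\theta)-\theta|\le3R^{-1.75}+Ce^{-D}\qquad\text{for }0.7R\le\theta\le R-C_1.
\end{equation}
Since $m_i$ is nondecreasing and no key exceeds $R+1$,
\begin{equation}\label{eq:min}
|m_i(\theta)-\min(\theta,R)|\le C_2\qquad\text{for all }\theta\ge0.7R.
\end{equation}

\textbf{Step 3: The block.} For $\theta\in I_J$, the step $t=\sigma_i\theta$ is at most $5s/4$, and all four arguments in \eqref{eq:F} exceed $0.7R$. The third difference of $\min(\cdot,R)$ is
\[
-\sum_{l=0}^3c_l(\theta-lt-R)_+.
\]
It is bounded by $t$ in absolute value, and it equals $t$ when $\theta=R+2t$. By \eqref{eq:min}, $|F_i|\le5s/4+8C_2\le2s$, which is (H1).

For $i=J$, the point $\theta=R/(1-2\sigma_J)$ lies in $[R+2s,R+2s+1]$ and has $t\ge s$. Within distance one of this point, $F_J\ge s-8-8C_2\ge\zeta$. This gives (H3).

Finally, let $s/2\le D\le R/4$. Then \eqref{eq:below} gives $|F_i(\theta)|\le24R^{-1.75}+Ce^{-D}\le D^{-3/2}$, since $q$ and $n$ are large. This is (H2). \qed

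\subsection{Proof of Theorem \ref{thm:step}}\label{pf:step}
Write $p=p_j$ and $e_i(\theta)=m_i(\theta)-\theta$. We estimate $e_i(\theta)$ for $i\ge j$ and $\theta$ in
\[
I^+=\{\theta:|\theta-p|\le p/4-\tfrac34p^{3/4}\}.
\]
Since $p\ge a^{j_0}$, we may assume that $p$ exceeds any given constant depending on $q$. In particular, for $\theta\in I_j$ all four arguments in \eqref{eq:F} belong to $I^+$. In that formula, $m_i$ may be replaced by $e_i$.

\textbf{Step 1: Removing the sampling error.} We claim that \eqref{eq:heat}, with $\alpha=\alpha_i$ and $g=g_i$, gives $e_i(\theta)$ up to an error of at most $n^{-1/6}$.

Here $\theta\le2R/a$. Let $k(x)=\kappa_i\cdot x+g_i(z)$, so that $|k(x)|\le1+2|x|$. The derivative of every response is a variance, hence at most $25R^2$. Thus $k$ is $C_qR^2$-Lipschitz. On the ball $|x|\le2R$, the functions $e^{\theta k}$ and $ke^{\theta k}$ and their Lipschitz constants are at most $C_qR^4e^{10R^2/a}\le n^{1/100}$.

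Compose both functions with the projection onto this ball. Their integrals against $\mu^n_0$ do not change. Their integrals against $\gamma_3$ change by at most $1/n$, because $\theta|k(x)|\le|x|^2/100$ outside the ball. By the $W_1$ bound in \eqref{eq:E1}, the integrals against $\mu_0^n$ and $\gamma_3$ differ by at most $n^{-1/5}$. Both denominators are at least $e^{-6\theta}=n^{-o(1)}$ by Jensen's inequality, and $|m_i|\le5R$. This proves the claim. The argument is deterministic on $E_n$, so the dependence of $g_i$ on the sample is harmless.

\textbf{Step 2: Bounds on the potential.} Put $\vartheta=\alpha_i\theta$ and $\varphi=\theta g_i$. Then $0\le\theta-\vartheta\le\beta_j^2\theta\le1$. Let
\[
Z=I_{j+1}/a=\{z:|z-p|\le p/4-a^{-1/4}p^{3/4}\},\qquad P=3K\zeta^2.
\]
We have $\theta a^{-i}\le5\zeta/4$, $\sum_kq^{-2k}\le1.1$, $3s/a\le\zeta/100$ and $\zeta a^{-3/2}\le q^{-1/2}$. Inserting (H1) and (H2) at level $j+1$ into \eqref{eq:g} gives
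\begin{align}
|\varphi(z)|&\le P&&\text{for }z\in Z,\label{eq:a}\\
|\varphi(z)|&\le2q^{-1/2}(p-z)^{-3/2}&&\text{for }z\in Z,\ z\le p-\zeta/100.\label{eq:b}
\end{align}
For $z\notin Z$ we have $|z-\vartheta|\ge p^{3/4}/2$. Lemma \ref{lem:growth} then gives $|\varphi(z)|\le C_q(1+|z|)\le(z-\vartheta)^2/4$. Consequently,
\begin{equation}\label{eq:far}
\int_{\R\setminus Z}(1+|z-\vartheta|)(1+|\varphi|)\,e^{|\varphi|}\,d\mathcal N_\vartheta\le e^{-p}.
\end{equation}

\textbf{Step 3: The height bound (H1).} By \eqref{eq:a}, the denominator in \eqref{eq:heat} is at least $e^{-P}/2$. Split $Z$ at $|z-\vartheta|=3\sqrt P$, and use \eqref{eq:far} outside $Z$. The tilted mean of $|z-\vartheta|$ is at most
\[
3\sqrt P+2e^{2P}e^{-9P/2}+2e^{P-p}\le3\sqrt P+1.
\]
The tilted mean of $|\varphi|/\theta$ is at most $(P+1)/\theta\le1$. Hence $|e_i|\le3\sqrt P+3\le600\zeta$ on $I^+$. It follows that $|F_i|\le4800\zeta\le2s$ on $I_j$.

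\textbf{Step 4: The undisturbed side (H2).} Let $\theta\in I^+$ with $D=p-\theta\ge s/2$, and set
\[
\omega=\int(1+|z-\vartheta|)\,|\varphi|\,e^{|\varphi|}\,d\mathcal N_\vartheta.
\]
If $z\in Z$ and $|z-\vartheta|\le D/2$, then $p-z\ge D/2$, and \eqref{eq:b} gives $|\varphi|\le6q^{-1/2}D^{-3/2}$. If $z\in Z$ and $|z-\vartheta|>D/2$, then $|\varphi|\le P\le s^2/64\le(z-\vartheta)^2/4$. Together with \eqref{eq:far}, these bounds yield
\[
\omega\le Cq^{-1/2}D^{-3/2}+Ce^{-D}.
\]
Now use $\int(z-\vartheta)\,d\mathcal N_\vartheta=0$ and $|e^\varphi-1|\le|\varphi|e^{|\varphi|}$. The numerator in \eqref{eq:heat} is at most $\omega$ in absolute value, and the denominator is at least $1-\omega\ge1/2$. Since $q\le D\le R$,
\begin{equation}\label{eq:left}
|e_i(\theta)|\le2\omega+n^{-1/6}\le\tfrac18D^{-3/2}.
\end{equation}
All arguments in \eqref{eq:F} are at most $\theta$, and $\sum_l|c_l|=8$. This proves (H2).

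\textbf{Step 5: The new peak (H3).} Take $i=j$ and $\theta\in[p-1.2\zeta-1,\ p-1.2\zeta]$. Then $\theta a^{-j}\ge0.99\zeta$. By (H1) at level $j+1$, the terms $k\ge1$ of the sum in \eqref{eq:g} total at most $3sq^{-2}\le\zeta/100$ in absolute value on $Z$. By (H3) at level $j+1$,
\[
\varphi\ge0.98\zeta^2\quad\text{on an interval of length }1/a\text{ within distance }\zeta/100\text{ of }p.
\]
On that interval, $|z-\vartheta|\le1.22\zeta$. Since $\zeta\ge q$ and $a=q^3$,
\[
\int e^\varphi\,d\mathcal N_\vartheta\ge\frac1{a\sqrt{2\pi}}\,e^{0.98\zeta^2-0.75\zeta^2}\ge e^{\zeta^2/5}.
\]
On the other hand, \eqref{eq:b} and \eqref{eq:far} show that
\[
\int_{\{z\le p-\zeta/100\}}(1+|z-\vartheta|)\,e^\varphi\,d\mathcal N_\vartheta\le C.
\]
On the complementary half-line, $z-\vartheta\ge1.19\zeta$. The tilted mean of $z-\vartheta$ is therefore at least $1.19\zeta-C\zeta e^{-\zeta^2/5}$. Using $\alpha_j\ge0.99$ and the bound on $|\varphi|/\theta$ from Step 3, we obtain
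\begin{equation}\label{eq:peak}
e_j(\theta)\ge1.1\zeta.
\end{equation}
The step $\sigma_j\theta$ is at least $0.99s$, so \eqref{eq:left} applies to the three terms $l\ge1$ of \eqref{eq:F}. Thus $F_j(\theta)\ge1.1\zeta-1\ge\zeta$, which proves (H3).

Finally, \eqref{eq:left} and \eqref{eq:peak} give $m_j(\theta)-2m_j(\theta-s)+m_j(\theta-2s)\ge\zeta$. Hence $m_j''\ge\zeta/s^2\ge K^{-2}q^{-4}$ somewhere in $[\theta-2s,\theta]\subset[0,q^4a^j]$. \qed

\subsection{Proof of Theorem \ref{thm:nonunique}}\label{pf:nonunique}
Use the weights of Section \ref{sec:weights} on the first three coordinates, extended by zero. Add to $E_n$ the requirement $W_2(\mu_0^n,\gamma_d)\le\epsilon_n$, where $\epsilon_n\to0$ slowly enough that we still have $\mathbb P(E_n)\to1$.

\textbf{Step 1: The Gaussian solution.} Apply the shears to $\gamma_d$ with $m_j(\theta)=\theta$. Then $F_j=0$, so each stage begins and ends at $\gamma_d$. Its key is standard Gaussian, and its response is indeed $\theta$. The resulting flow is linear in $x$ and smooth in $t$. This proves (1).

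\textbf{Step 2: Limits of token systems.} Take any sequence of configurations in $E_n$ with $n\to\infty$. By Lemma \ref{lem:growth} and a diagonal argument, along a subsequence each response $m_j^n$ converges in $C^\infty_{\rm loc}(\R)$ to a function $m_j$. The functions $g_j^n$ then converge locally uniformly to the $g_j$ defined from these limits by \eqref{eq:F} and \eqref{eq:g}. The keys are bounded by $1+2|x|$ in the first three coordinates, so \eqref{eq:E1} gives uniform integrability of their exponentials. Hence $m_j$ is the response of $\kappa_j\cdot x+g_j(z)$ under $\gamma_d$.

Let $X_t(x)=x+Y_t(z)$ be the flow obtained by performing the shears with the limiting responses. Here $Y_t(z)$ lies in the span of $\mathbf e_0,\mathbf e_1$. The derivatives of the $m_j$ are locally bounded uniformly in $j$, and $\tau_j$ decays exponentially. So $Y$ is smooth on $[0,T]\times\R$, and it has linear growth in $z$. The measure $\mu_t=(X_t)_\#\gamma_d$ therefore has the smooth density $\gamma_d(x-Y_t(z))$ and uniformly sub-Gaussian tails.

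During stage $j$, the key of $\mu_t$ has response $m_j$. Thus $\Gamma_t[\mu_t](x)=\partial_tY_t(z)$, and $\mu$ is a classical solution of \eqref{eq:pde}. The flows of the token systems converge to $X$ locally uniformly in $(t,x)$, with a common linear growth bound. Since $\mu_0^n\to\gamma_d$ in $W_2$, we get $\sup_tW_2(\mu_t^n,\mu_t)\to0$ along the subsequence.

\textbf{Step 3: The limits are not Gaussian.} Since $J(n)\to\infty$, Corollary \ref{cor:curv} shows that every limit $m_j$ satisfies \eqref{eq:curv}. Each $t\in(0,T]$ belongs to some stage $j$, and the marginal of $\mu_t$ along $\kappa_j$ has the non-affine response $m_j$. Hence $\mu\in\mathcal S$, which proves (2).

We have shown that every sequence of configurations in $E_n$ has a subsequence converging to an element of $\mathcal S$. The Gaussian measures, including degenerate ones, form a closed set in $W_2$. Both assertions of (3) follow by contradiction, since $\mathbb P(E_n)\to1$. \qed

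\subsection{Proofs of Theorem \ref{thm:universal} and Corollary \ref{cor:laws}}\label{pf:universal}
On $[0,T/3]$, run the construction of Section \ref{sec:weights} on $x'$. After that time, $x'$ will not move. The key $\kappa_{j_0}\cdot x'$ therefore keeps the response $m=m_{j_0}$.

Let $\mathcal F$ be the closure in $C^\infty_{\rm loc}(\R)$ of all such responses arising on $E_n$ for large $n$. It is compact by Lemma \ref{lem:growth}. By Corollary \ref{cor:curv} and the uniform local bound on $m'''$, there are a finite set $\Theta\subset\R$ and constants $S_-,S_+$ such that
\begin{equation}\label{eq:S}
0<S_-\le S(m):=\sum_{\theta\in\Theta}m''(\theta)^2\le S_+\qquad\text{for all }m\in\mathcal F.
\end{equation}
We build one finite sequence of shears that works for every $m\in\mathcal F$.

\textbf{Step 1: Products with an unknown coefficient.} Work on the hyperplane $H=\{(w,o,r,u):u=1\}$. Let $y$ denote $r$ or a coordinate of $o$, and write $y\pe G$ for the map that adds $G$ to $y$. By \eqref{eq:shear}, we can perform $y\pe\lambda\,m(f)$ for any $\lambda\in\R$ and any affine function $f$ on $H$ that does not involve $y$. The coordinate $u$ supplies the constant term of $f$.

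Call a continuous map $\mathcal F\times H\to H$ \emph{reachable} if it is a limit, uniformly on compact sets, of finite compositions of these operations with coefficients independent of $m$. Reachable maps are closed under composition and under such limits. As $h\to0$,
\[
h^{-2}\big(m(\theta+hf)-2m(\theta)+m(\theta-hf)\big)\to m''(\theta)f^2
\]
uniformly on compact subsets of $\mathcal F\times H$. By polarization,
\begin{equation}\label{eq:prod}
y\pe\lambda\,m''(\theta)\,f\tilde f
\end{equation}
is reachable for all affine $f,\tilde f$ that do not involve $y$.

\textbf{Step 2: Removing the unknown coefficient.} Fix a coordinate $y$ of $o$. Let $\mathcal A$ be the set of continuous functions $G(m,w)$ such that both $y\pe\lambda G$ and $r\pe\lambda G$ are reachable for all $\lambda\in\R$. This is a linear space, closed under locally uniform limits. By \eqref{eq:prod}, it contains $m''(\theta)$.

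Let $G\in\mathcal A$, and let $f$ be an affine function of $w$. The four successive operations
\[
y\me\lambda m''(\theta)fr,\qquad r\pe G,\qquad y\pe\lambda m''(\theta)fr,\qquad r\me G
\]
have the net effect $y\pe\lambda m''(\theta)fG$. The roles of $y$ and $r$ can be exchanged. Hence $m''(\theta)fG\in\mathcal A$.

Repeating this, also with $f=1$, we see that $\Pi(S)$ and $\Pi(S)fG$ belong to $\mathcal A$ for every polynomial $\Pi$ with $\Pi(0)=0$. By \eqref{eq:S}, the polynomials $1-(1-S/S_+)^k$ converge to one uniformly on $\mathcal F$. Therefore $1\in\mathcal A$ and $fG\in\mathcal A$, so $\mathcal A$ contains all polynomials in $w$. Treating the coordinates of $o$ in turn, we conclude that $o\pe\tilde\Phi(w)$ is reachable for every polynomial map $\tilde\Phi$.

\textbf{Step 3: Assembling the weights.} By the theorems of Lusin and Weierstrass, there is a polynomial map $\tilde\Phi$ with $\gamma_{d_1}(|\Phi-\tilde\Phi|>\varepsilon/3)\le\varepsilon/3$. Choose a ball $\mathcal B$ in the variables $(w,o,r,u)$ with Gaussian mass at least $1-\varepsilon/3$.

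By Step 2, some finite sequence of shears, started from $(w,0,r,1)$, produces an output within $\varepsilon/3$ of $\tilde\Phi(w)$, for all $m\in\mathcal F$ and $(w,o,r,u)\in\mathcal B$. These shears are also defined off $H$, and they are jointly continuous in $m$ and the starting point. By compactness, there is $\eta>0$ such that starting from $(w,\eta o,r,1+\eta u)$ changes the output by at most $\varepsilon/3$.

On $[T/3,2T/3]$, set $V=0$ and use $B,b$ to apply $(o,u)\mapsto(\eta o,1+\eta u)$. On $[2T/3,T]$, perform the chosen shears. The pieces join smoothly, since $A$ can be changed freely while $V=0$. None of these choices depends on $n$.

On $E_n$, a token has error at most $\varepsilon$ unless its initial value lies in a fixed set of Gaussian measure at most $2\varepsilon/3$. The law of large numbers now proves Theorem \ref{thm:universal}.

\textbf{Step 4: The corollary.} Take $d_1=1$ and a Borel map $\Phi$ with $\Phi_\#\gamma_1=\nu$, and apply the theorem with $\varepsilon/2$. The empirical law of the $\Phi(w_i(0))$ converges to $\nu$, which gives the first assertion.

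Choose configurations in $E_n$ that satisfy this assertion and converge to $\gamma_d$, and pass to a limit as in Section \ref{pf:nonunique}. The finitely many additional shears converge locally uniformly to smooth diffeomorphisms of linear growth. The limit is therefore a classical solution, and its $o$-marginal at time $T$ is within $\varepsilon$ of $\nu$. Performing all shears with $m(\theta)=\theta$ instead gives the Gaussian solution. \qed

\section{Broader Impact}
This work is theoretical. Gaussian reductions are a common tool for reasoning about attention on long contexts, and our results show that their use at unbounded depth needs a separate justification.

\end{document}
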